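# HOW MANY COMPONENTS DOES A DIFFUSION STEP NEED? A WATER-FILLING LAW FOR MIXTURES OF PRODUCTS

Claude

*Autonomous unpublished manuscript*

## Abstract

Few-step discrete diffusion students can couple tokens through a mixture of $M$ product distributions. We determine, up to explicit slack, how well such a mixture can fit any given distribution on $L$ tokens. The answer is read from the masked-prediction loss curve. Cut this curve by a horizontal line, and let $R$ and $\Delta$ be the areas enclosed above and below the line. Every latent carrying at most $R$ nats leaves at least $\Delta$ nats of dependence. Some latent carrying at most $(1+\varepsilon)R$ nats leaves at most $7(\Delta+R)/\varepsilon$. Applied to the curve of each sample, the same rule gives the optimal KL error of $M$ components, up to a factor $1+\varepsilon$, an additive $O_\varepsilon(\log(ML))$, and the replacement of $M$ by a polynomial in $ML$. Given the exact conditional marginals of the target, a student that needs no training attains the upper bound. No bound depends on the vocabulary size, and no formula based on these curves can avoid an additive logarithmic term.

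## 1 Introduction

A masked diffusion model (Sahoo et al., 2024) samples the tokens of one step independently. Its error on a teacher transition $q$ is therefore at least the total correlation $\mathrm{TC}(q)$. A latent shared by all positions can reduce this error (Hayakawa et al., 2024). A finite latent also keeps the likelihood computable, which is the design of LKF (Ahmed et al., 2026) and MLD3 (Anonymous, 2027). The best loss available to such a student is

$$\mathcal D_M(q)=\min_{p\in\mathcal F_M}\mathrm{KL}(q\,\|\,p),$$

where $\mathcal F_M$ is the family of mixtures of $M$ product distributions.

These works show that $\mathcal D_2<\mathrm{TC}$ whenever $\mathrm{TC}>0$, that $\mathcal D_M=0$ once $M\ge|\mathrm{supp}(q)|$, and that $\mathcal D_M\ge \mathrm{TC}-(L-1)\log M$. The last bound is vacuous once $\log M$ exceeds about the total correlation per token. MLD3 proposes to decide whether a mixture is worthwhile by measuring the total correlation of the teacher.

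Total correlation cannot settle this in general. Compare $L/2$ independent fair bits, each written twice, with one fair bit written $L/2+1$ times and followed by independent fair bits. The two distributions have the same marginals and the same total correlation. On the first, $M$ components gain at most $\log M$ nats (App. B.6). On the second, two components remove the whole error. This leads to our question:

*Which measurable property of a teacher determines the error of its best $M$-component student?*

Let $h(\sigma)$ be the teacher's prediction loss, summed over positions, when a fraction $\sigma$ of the other tokens is visible. For a level $y$, put

$$R=\int_0^1\big(h(\sigma)-y\big)_+\,d\sigma,\qquad \Delta=\int_0^1\big(y-h(\sigma)\big)_+\,d\sigma. \tag{1}$$

We show that $R$ measures the size of the latent and $\Delta$ measures the error that remains.

Our **main contributions** are as follows.

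1. We prove that Eq. 1 bounds, from both sides, the trade-off between the information in a latent and the dependence it leaves. The result holds for every distribution, with constants independent of length and vocabulary (Theorem 1).
2. We prove the corresponding law for the number of components, using one curve per sample (Theorem 2). It gives the exact limiting per-token error of bounded mixtures (Corollary 2).
3. Given exact conditional marginals, we construct a student without training that has $(ML)^{O(1/\varepsilon^2)}$ components and expected error at most $(1+\varepsilon)\mathcal D_M+O(\varepsilon^{-2}\log(ML))$ (Corollary 1).
4. We extend Theorem 1 to the steps of an exact teacher (Corollary 3), and show that some multiplicative and additive slack is necessary (Proposition 1).

## 2 Preliminaries and Background

### 2.1 Mixture students

**Notation.** Let $q$ be a distribution on sequences $x=(x^1,\dots,x^L)$ over a finite alphabet, which may contain the mask symbol. In distillation, $q$ is the teacher's transition from a fixed state. For $S\subseteq[L]$, we write $x^S$ for the restriction of $x$ and $q(x^S)$ for its marginal probability. The product of the one-position marginals is $\Pi(q)$. Logarithms are natural.

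**Latents.** A latent is a finite random variable $Z$ jointly distributed with $X\sim q$. The dependence it leaves is $\mathrm{TC}(X\mid Z)=\sum_i \mathrm H(X^i\mid Z)-\mathrm H(X\mid Z)$. Define

$$\mathcal W(R)=\inf\{\mathrm{TC}(X\mid Z):\ \mathrm I(Z;X)\le R\}.$$

Replacing each conditional law of $X$ by the product of its marginals gives a mixture whose KL error is at most $\mathrm{TC}(X\mid Z)$, by convexity. Thus $\mathcal W$ limits the information in the latent, while $\mathcal D_M$ limits its number of values.

### 2.2 Loss curves

Let $S_\sigma$ contain each position independently with probability $\sigma$. For $x\in\mathrm{supp}(q)$, define

$$F_x(\sigma)=\mathbb E\big[-\log q(x^{S_\sigma})\big],\qquad F_q(\sigma)=\mathbb E_{X\sim q}F_X(\sigma).$$

These are polynomials that vanish at $0$. Differentiating in the inclusion probability of each position gives

$$F_x'(\sigma)=\sum_i\mathbb E\big[-\log q(x^i\mid x^{S_\sigma\setminus\{i\}})\big]. \tag{2}$$

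Hence $F_x'$ is the masked-prediction loss curve of the sample $x$, and $h=F_q'$ is its average. Conditioning reduces entropy, so $h$ is nonincreasing.

**Definition 1 (Residual area).** For a polynomial $F$ with $F(0)=0$ and for $R\ge0$, let $y_R[F]$ be the least $y$ such that $F(\sigma)\le R+\sigma y$ on $[0,1]$. Put

$$\Delta_R[F]=R+y_R[F]-F(1)=\sup_{0<\sigma\le1}\frac{F(\sigma)-(1-\sigma)R}{\sigma}-F(1).$$

The residual area of the average curve and the average residual area are

$$\Delta(R)=\Delta_R[F_q],\qquad \Psi(R)=\mathbb E_{X\sim q}\,\Delta_R[F_X].$$

The quantity $\Delta_R[F]$ is nonnegative, nonincreasing in $R$, and unchanged when a linear function $\gamma\sigma$ is added to $F$. Since $h$ is nonincreasing, $\max_\sigma(F_q(\sigma)-\sigma y)=\int(h-y)_+$, so $\Delta(R)$ is the second area in Eq. 1. At $R=0$ it equals $\mathrm{TC}(q)$.

## 3 The Water-Filling Law

### 3.1 Latents with bounded information

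**Theorem 1 (Information).** *Let $q$ be any distribution, let $R>0$ and $0<\varepsilon\le1$, and write $\Delta=\Delta(R)$.*

(i) Lower bound. *$\mathcal W(R)\ge\Delta$. Moreover, $\mathcal D_M(q)\ge\Delta(\log M)$ for every $M\ge1$.*

(ii) Nearly the same information. *$\mathcal W\big((1+\varepsilon)R\big)\le 7(\Delta+R)/\varepsilon$.*

(iii) Nearly the same error. *$\mathcal W(7R/\varepsilon)\le(1+\varepsilon)\Delta+9R/\varepsilon$.*

The proof is in App. B.3. Part (i) applies to small mixtures such as $M=8$, however they are trained.

The natural latent for the upper bound is a sparse sample of the tokens. Such a sample predicts the other positions, but storing it costs its full entropy. Predicting each half of the sequence from an independently resampled part of the other half avoids this cost, but can pay for the shared information twice. Our construction draws the second resampled part conditionally on the first. The two costs then telescope, which gives the coefficient $1$ on $R$.

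### 3.2 A student without training

The two resampled parts together have the law of a single sample from $q$. This suggests the following way to draw a component.

> **Algorithm 1 (One random component).**
> 1. Assign each position independently and uniformly to $A$ or $B$.
> 2. Draw independent $n,n'\ge0$, each equal to $j$ with probability $1/((j+1)(j+2))$.
> 3. Choose uniform subsets $S\subseteq A$ and $T\subseteq B$ of sizes $\min(n,|A|)$ and $\min(n',|B|)$.
> 4. Draw $z$ from the marginal of $q$ on $S\cup T$.
> 5. With $\omega=(A,B,S,T)$, return the product distribution
> $$P^{\omega,z}(x)=\prod_{i\in B}q(x^i\mid z^S)\prod_{i\in A}q(x^i\mid z^T).$$

From independent outputs $P^1,\dots,P^N$, form the student

$$\hat p_N=\frac12\,\Pi(q)+\frac1{2N}\sum_{k=1}^N P^k\ \in\ \mathcal F_{N+1}.$$

Its only parameter is $N$, and its likelihood is an explicit sum. Suppose that one oracle call returns all one-position conditionals of $q$ given a partial assignment. A component then costs $|S|+|T|+2$ calls, which is at most $2+2\log(L+1)$ in expectation.

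### 3.3 The number of components

Information is an average over samples, whereas a finite mixture must also represent rare samples. We therefore compute the residual area before averaging.

**Theorem 2 (Components).** *There is a universal constant $C$ such that the following holds for every distribution $q$ on $L$ tokens.*

(i) Lower bound. *For all $M\ge1$ and $a\ge0$,*

$$\mathcal D_M(q)\ \ge\ \Psi(\log M+a)-\log M-a-Le^{-a}.$$

*For the upper bounds, let $R\ge a\ge1$, $0<\varepsilon\le1$, and $b=R(1+Le^{-a})$.*

(ii) Nearly the same exponent. *If $\log N\ge(1+\varepsilon)R+C\big(a+\log(1/\varepsilon)\big)$, then*

$$\mathcal D_{N+1}(q)\le\mathbb E\,\mathrm{KL}(q\,\|\,\hat p_N)\le C\varepsilon^{-2}\big(\Psi(R)+b\big).$$

(iii) Nearly the same error. *If $\log N\ge CR/\varepsilon^2$, then*

$$\mathcal D_{N+1}(q)\le\mathbb E\,\mathrm{KL}(q\,\|\,\hat p_N)\le(1+\varepsilon)\Psi(R)+C\varepsilon^{-2}b.$$

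The proof is in App. B.4. The choice $a=\log L$ gives $b=2R$, so all additive terms are logarithmic in the size of the mixture and in $L$. Combining the two directions compares the untrained student with the best trained one.

**Corollary 1 (Distillation without training).** *There is a universal $C$ such that, for every $q$ with $L\ge3$, every $M\ge1$, and $0<\varepsilon\le1$,*

$$\mathbb E\,\mathrm{KL}(q\,\|\,\hat p_N)\le\begin{cases}C\varepsilon^{-2}\big(\mathcal D_M(q)+\log(ML)\big)&\text{if }N\ge M^{1+\varepsilon}(L/\varepsilon)^C,\\[2pt](1+\varepsilon)\mathcal D_M(q)+C\varepsilon^{-2}\log(ML)&\text{if }N\ge(ML)^{C/\varepsilon^2}.\end{cases}$$

The teacher need not be close to a mixture, and no separation or mixing condition is assumed.

## 4 Consequences

### 4.1 When a mixture helps

For long sequences, the slack disappears in two limits.

**Corollary 2 (Exact limits).** *For each $L$, let $q_L$ be any distribution on $L$ tokens, with average residual area $\Psi_L$. Then, in $[0,\infty]$,*

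$$\lim_{M\to\infty}\limsup_{L\to\infty}\frac{\mathcal D_M(q_L)}{L}=\lim_{R\to\infty}\limsup_{L\to\infty}\frac{\Psi_L(R)}{L}.$$

*For every error scale $e_L$ with $e_L/\log L\to\infty$, and with $c$ ranging over the integers,*

$$\lim_{c\to\infty}\limsup_{L\to\infty}\frac{\mathcal D_{L^c}(q_L)}{e_L}=\lim_{c\to\infty}\limsup_{L\to\infty}\frac{\Psi_L(c\log L)}{e_L}.$$

The drop of the loss curve determines the error of a factorized step. A bounded mixture can remove the part of that drop which occurs in an initial spike of bounded area.

### 4.2 Several steps

Let $\mu$ be the data distribution, and let $X_t$ reveal each token of a sample from $\mu$ with probability $t$, using nested masks. The *exact teacher* uses the conditional law of $X_s$ given $X_t$ for $t<s$. Define

$$F^{t,s}(\sigma)=F_\mu\big(t+\sigma(s-t)\big)-F_\mu(t).$$

**Corollary 3 (Sampling schedules).** *For the exact teacher, the bounds on $\mathcal W$ in Theorem 1 hold with $\Delta=\Delta_R[F^{t,s}]$ and*

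$$\mathcal W(R)=\inf\{\mathrm{TC}(X_s\mid X_t,Z):\ \mathrm I(Z;X_s\mid X_t)\le R\}.$$

*On a schedule $0=t_0<\dots<t_K=1$, the step divergences of any $M$-component student, averaged over the teacher's states, sum to at least $\sum_{j=1}^K\Delta_{\log M}[F^{t_{j-1},t_j}]$.*

Thus a single loss curve serves all schedules. For this teacher, each oracle call in Algorithm 1 is one evaluation of the exact denoiser, followed by the analytic reverse step.

### 4.3 Necessary slack

**Proposition 1.**

(i) *For $\varepsilon<1/4$, the factor $7/\varepsilon$ in Theorem 1(ii) cannot be replaced by anything smaller than $\frac12\log\frac1{2\varepsilon}$.*

(ii) *For every prime $m$, every $N$, and every $\eta>0$, there are distributions $q,q'$ on two tokens whose sample curves $F_x$ all coincide, while $\mathcal D_m(q)=0$ and $\mathcal D_N(q')\ge\log m-\eta$.*

The corollaries are proved in App. B.5 and the proposition in App. B.6.

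## 5 Conclusion

The teacher's masked-prediction loss curves determine what a shared latent can achieve, within the slack of Theorems 1 and 2. The lower bounds concern the step divergence, and they do not bound the error of the final sample from below. The construction has polynomial overhead and needs exact conditionals, so it is not a practical recipe at $M=8$. The optimal factor in Theorem 1(ii), which lies between order $\log(1/\varepsilon)$ and order $1/\varepsilon$, remains open.

# APPENDIX

## A Related work

**Few-step generation.** Chen et al. (2025) and Lavenant & Zanella (2025) express the error of factorized sampling as a Riemann-sum error of the information curve. The case $M=1$ of the bound in Corollary 3 is this expression for independent masks. For mixtures, Ahmed et al. (2026) prove the lower bound quoted in Section 1 and an exponential lower bound for parity. MLD3 bounds $\mathcal D_M$ by the conditional total correlation of a given $M$-valued latent. Our results estimate the optimum over all latents for an arbitrary target.

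**Mixtures of products.** The closest structural result is Theorem A of Austin (2020). If the dual total correlation satisfies $\mathrm{DTC}\le\delta^3L$, it gives a latent with information at most $\mathrm{DTC}$ whose conditional laws are, on average, within $2\delta$ of products in normalized transportation distance. In our notation, $\mathrm{DTC}=F_q(1)-h(1)$ is the value of $R$ at which $\Delta(R)$ reaches zero. That theorem thus concerns one endpoint of the trade-off, and Austin notes that a matching converse is missing. Theorems 1 and 2 treat the whole trade-off, in KL divergence and in both directions. The function $\mathcal W$ is the inverse of a multivariate relaxed common information (Wyner, 1975; Gastpar & Sula, 2019).

**Techniques.** Conditioning on random coordinates is the pinning method (Montanari, 2008; Raghavendra & Tan, 2012), and Austin also conditions on a subset of coordinates. Conditional resampling is the copy construction of Zhang & Yeung (1998). Passing from information to a random finite mixture goes back to Wyner and also appears in Austin's paper. The name water-filling is borrowed from information theory. Our additions are the telescoping pair of copies, the matching lower bounds, and the analysis by sample curves.

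## B Proofs

### B.1 Conventions and auxiliary lemma

The letter $C$ denotes universal constants that may change between occurrences. We use three standard facts.

- **Concavity.** For every distribution $\nu$, the curve $F_\nu$ is concave by Eq. 2. In particular, $F_\nu(\sigma)\ge\sigma F_\nu(1)$.
- **Han's inequality** (Han, 1978). The average entropy of the $n$-position marginals of $\nu$ is at least $(n/L)\mathrm H(\nu)$.
- **Ville's inequality** (Ville, 1939). A nonnegative supermartingale started at $1$ ever exceeds $e^v$ with probability at most $e^{-v}$.

For $0<\sigma\le1/2$, define a functional that is linear in $F$:

$$\mathcal J_\sigma[F]=F(2\sigma)-4\sigma c+2\sigma\big(F(\sigma)-2\sigma c\big),\qquad c=F(1)-F(1/2).$$

**Lemma 1.** *Suppose $R\ge0$ and $F(v)\le R+vy$ on $[0,1]$. Let $\Delta=R+y-F(1)$. Then $\mathcal J_\sigma[F]\le R+6\sigma(R+\Delta)$.*

*Proof.* We have $\Delta\ge0$ and $c\ge y/2-\Delta$. Hence $F(2\sigma)-4\sigma c\le R+4\sigma\Delta$ and $F(\sigma)-2\sigma c\le R+2\sigma\Delta$. Substitute these bounds and use $4\sigma^2\le2\sigma$. □

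### B.2 Two conditional copies

A *$\sigma$-design* $\omega=(A,B,S,T)$ assigns each position independently to $S$, $A\setminus S$, $T$, or $B\setminus T$, with probabilities $\sigma$, $\frac12-\sigma$, $\sigma$, and $\frac12-\sigma$. Let $X\sim\nu$ be independent of $\omega$. Given $\omega$, we make two draws.

1. Draw $Z_1$ from the conditional law of $X^S$ given $X^B$, conditionally independently of $X^A$.
2. Under the resulting joint law of $(X,Z_1)$, draw $Z_2$ from the conditional law of $X^T$ given $(X^A,Z_1)$, conditionally independently of $X^B$.

Regard $Z=(Z_1,Z_2)$ as an assignment to $S\cup T$. Given $\omega$, the construction does not depend on $\sigma$.

**Lemma 2.** *Let $\mathrm{supp}(\nu)\subseteq\mathrm{supp}(q)$ and $G=\mathbb E_{X\sim\nu}F_X$, where the curves $F_x$ and the products $P^{\omega,z}$ are defined from $q$. Then:*

(a) *given $\omega$, the law of $Z$ is the marginal of $\nu$ on $S\cup T$;*

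(b) $\mathbb E[-\log P^{\omega,Z}(X)]=G'(\sigma)$;

(c) $\mathrm I(Z;X\mid\omega)\le\mathcal J_\sigma[F_\nu]$.

*Proof. Step 1 (the marginals).* Given $\omega$, the construction gives

$$(Z_1,X^B)\overset d=(X^S,X^B),\qquad (Z_2,Z_1,X^A)\overset d=(X^T,Z_1,X^A). \tag{3}$$

Since $T\subseteq B$, we obtain $(Z_1,Z_2)\overset d=(Z_1,X^T)\overset d=(X^S,X^T)$. This proves (a).

*Step 2 (the loss).* By Eq. 3, the expected loss of a position $i\in B$ is that of $-\log q(X^i\mid X^S)$. The event $i\in B$ has probability $1/2$ and is independent of $S\setminus\{i\}$. By Eq. 2, the positions in $B$ contribute $G'(\sigma)/2$. The positions in $A$ contribute the same amount, because $(Z_2,X^A)\overset d=(X^T,X^A)$.

*Step 3 (the first copy).* Write $F=F_\nu$ and $c=F(1)-F(1/2)$, and condition all information quantities on $\omega$. By Eq. 3 and concavity,

$$I_1:=\mathrm I(Z_1;X)=\mathrm I(X^S;X^B)=F(\sigma)+F(\tfrac12)-F(\tfrac12+\sigma)\le F(\sigma)-2\sigma c.$$

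*Step 4 (the second copy).* Conditional independence and Eq. 3 give

$$I_2:=\mathrm I(Z_2;X\mid Z_1)=\mathrm I(X^T;X^A\mid Z_1)=\mathrm H(X^T\mid Z_1)-\mathrm H(X^T\mid X^A,Z_1).$$

The first term equals $\mathrm H(X^T\mid X^S)=F(2\sigma)-F(\sigma)$.

Given $(A,B,S)$, the set $T$ is independent of $(X,Z_1)$ and contains each position of $B$ independently with probability $2\sigma$. Apply concavity to the conditional laws of $X^B$ given $(X^A,Z_1)$. This yields

$$\mathrm H(X^T\mid X^A,Z_1)\ge2\sigma\,\mathrm H(X^B\mid X^A,Z_1)\ge2\sigma(c-I_1),$$

where we used $\mathrm H(X^B\mid X^A)=c$ and $\mathrm I(X^B;Z_1\mid X^A)\le I_1$. Therefore

$$I_1+I_2\le F(2\sigma)-4\sigma c+2\sigma I_1\le\mathcal J_\sigma[F].\qquad\square$$

### B.3 Proof of Theorem 1

*Step 1 (the lower bound).* We allow $R=0$ in this step. Let $Z$ have $I=\mathrm I(Z;X)\le R$, and put $\Lambda=\sum_i\mathrm H(X^i\mid Z)$. Then

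$$\mathrm{TC}(X\mid Z)=\Lambda+I-F_q(1). \tag{4}$$

For every $S$, we have $\mathrm H(X^S)\le I+\sum_{i\in S}\mathrm H(X^i\mid Z)$. Averaging over $S_\sigma$ gives

$$F_q(\sigma)\le I+\sigma\Lambda\le R+\sigma(\Lambda+I-R). \tag{5}$$

Thus $y_R[F_q]\le\Lambda+I-R$, and Eq. 4 gives $\Delta\le\mathrm{TC}(X\mid Z)$.

Now let $p=\sum_{k\le M}w_kP^k$ have finite divergence from $q$. Draw $X\sim q$, and draw $Z$ from the posterior $w_kP^k(X)/p(X)$. Write $q_k$ for the law of $X$ given $Z=k$. The chain rule gives

$$\mathrm{KL}(q\,\|\,p)=\mathrm{KL}(\mathrm{Law}(Z)\,\|\,w)+\mathbb E\,\mathrm{KL}(q_Z\,\|\,P^Z)\ge\mathrm{TC}(X\mid Z).$$

Since $\mathrm I(Z;X)\le\log M$, part (i) follows.

*Step 2 (the upper bounds).* Apply Lemma 2 with $\nu=q$, and use $(\omega,Z)$ as the latent. Put $y=y_R[F_q]$. By Lemma 1, its information is at most $R+6\sigma(R+\Delta)$. Entropy is at most cross-entropy, so

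$$\Lambda\le F_q'(\sigma)\le F_q(\sigma)/\sigma\le y+R/\sigma.$$

By Eq. 4, for every $0<\sigma\le1/2$,

$$\mathcal W\big(R+6\sigma(R+\Delta)\big)\le\Delta+R/\sigma+6\sigma(R+\Delta).$$

Take $\sigma=\varepsilon R/(6(R+\Delta))$ for (ii), and $\sigma=\min\{1/2,\ R/(\varepsilon(R+\Delta))\}$ for (iii). □

### B.4 Proof of Theorem 2

*Proof of part (i).* Let $p=\sum_{k\le M}w_kP^k$ have finite divergence from $q$, and let $\bar p=\frac1M\sum_kP^k$. For $x\in\mathrm{supp}(q)$, choose $k$ with $P^k(x)\ge p(x)$. Since $P^k$ is a product,

$$\mathbb E[-\log\bar p(x^{S_\sigma})]\le\log M-\sigma\log P^k(x)\le\log M-\sigma\log p(x).$$

Let $O_n$ be the first $n$ positions of a uniformly random order, and define

$$U(x)=\mathbb E\Big(\max_{n\le L}\log\frac{\bar p(x^{O_n})}{q(x^{O_n})}-a\Big)_+.$$

For a fixed order and $X\sim q$, these likelihood ratios form a nonnegative supermartingale started at $1$. Integrating Ville's inequality gives $\mathbb E\,U(X)\le e^{-a}$.

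We can generate $S_\sigma$ as $O_n$ with an independent binomial $n$. The log-ratio is zero when $n=0$, and $\Pr(n\ge1)\le\sigma L$. Hence

$$F_x(\sigma)\le\log M+a+\sigma\big(-\log p(x)+L\,U(x)\big).$$

With $R=\log M+a$, this says $\Delta_R[F_x]\le R+\log(q(x)/p(x))+L\,U(x)$. Average over $x\sim q$. □

For the upper bounds, fix $R\ge a\ge1$ and write $\Delta_x=\Delta_R[F_x]$. The curves $F_x$ need not be concave. We recover concavity by conditioning on sets of samples.

Let $E\subseteq\mathrm{supp}(q)$ have mass $e^{-\kappa}$. Put $\nu=q(\cdot\mid E)$, $G=\mathbb E_\nu F_X$, and $y=\mathbb E_\nu\,y_R[F_X]$. Entropy is at most cross-entropy, and $q=e^{-\kappa}\nu$ on $E$. Therefore

$$F_\nu(\sigma)\le G(\sigma)\le R+\sigma y,\qquad R+y-G(1)=\mathbb E_\nu\Delta_X,\qquad G(1)=F_\nu(1)+\kappa. \tag{6}$$

**Lemma 3 (Covering).** *Suppose $\Delta_x\le d$ on $E$, where $d\ge R$. For $0<\sigma_0\le1/2$, put*

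$$J_*=R+12\sigma_0d+4\kappa+4\log(2+\sigma_0L)+1,\qquad \ell_*=d+R/\sigma_0+\kappa+1+J_*.$$

*Let $X\sim\nu$, and let $P$ be an independent output of Algorithm 1. For all $\alpha,\beta>0$,*

$$\Pr\Big[\log\frac{q(X)}{P(X)}\le\beta\ell_*\Big]\ge\Big(1-\frac1\alpha-\frac1\beta\Big)e^{-\alpha J_*}.$$

*Proof.* Draw $\sigma$ uniformly from $(0,\sigma_0]$ and run the construction of App. B.2. Let $\mathbb Q$ be the resulting law of $(X,\omega,Z)$. Let $\pi$ be the law of $\omega$ in Algorithm 1. Under $\mathbb Q$, define

$$J=\log\frac{\mathbb Q(X,\omega,Z)}{\nu(X)\,\pi(\omega)\,q(Z)},\qquad \ell=\log\frac{q(X)}{P^{\omega,Z}(X)},$$

where $q(Z)$ is the marginal probability on $S\cup T$.

*Step 1 (the change of measure).* By the chain rule and Lemma 2(a),

$$\mathbb EJ=\mathrm{KL}(\mathbb Q_\omega\,\|\,\pi)+\mathrm I(Z;X\mid\omega)+\mathbb E\,\mathrm{KL}(\nu^{S\cup T}\,\|\,q^{S\cup T}).$$

Under both design laws, $A$ is uniform, and $(S,T)$ is uniform given $A$ and the two sizes. The size distribution of Algorithm 1 therefore gives $\mathbb Q_\omega/\pi\le(|S|+2)^2(|T|+2)^2$. By Jensen's inequality, the first term is at most $4\log(2+\sigma_0L)$.

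By Lemmas 1 and 2(c) and Eq. 6, the second term is at most

$$R+6\sigma_0(R+d+\kappa)\le R+12\sigma_0d+3\kappa.$$

The third term is at most $\kappa$. Finally, $\mathbb E(-J)_+\le\mathbb Ee^{-J}\le1$. Thus $\mathbb EJ_+\le J_*$.

*Step 2 (the loss).* Averaging Lemma 2(b) over $\sigma$ and using Eq. 6 gives

$$\mathbb E\ell=G(\sigma_0)/\sigma_0-G(1)\le d+R/\sigma_0.$$

Since $\nu/q\le e^\kappa$ and each $P^{\omega,z}$ sums to one, $\mathbb Ee^{-\ell-J-\kappa}\le1$. Also,

$$(-\ell)_+\le(-\ell-J-\kappa)_++\kappa+J_+.$$

Hence $\mathbb E(-\ell)_+\le1+\kappa+J_*$, and so $\mathbb E\ell_+\le\ell_*$.

*Step 3 (conclusion).* By Markov's inequality, the event $\{J\le\alpha J_*,\ \ell\le\beta\ell_*\}$ has $\mathbb Q$-probability at least $1-1/\alpha-1/\beta$. On this event, $\nu(x)\pi(\omega)q(z)\ge e^{-\alpha J_*}\mathbb Q(x,\omega,z)$. Sum over the event. □

The samples that the random components miss will be charged to $\Pi(q)$.

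**Lemma 4 (Missed samples).** *For every $E\subseteq\mathrm{supp}(q)$ and $0<\delta\le1/2$,*

$$\mathbb E_q\Big[\mathbf 1_E\log\frac{q(X)}{\Pi(q)(X)}\Big]\le(1+2\delta)\,\mathbb E_q[\mathbf 1_E\Delta_X]+\frac{5LR}{\delta}\,q(E)+3Le^{-a}.$$

*Proof.* Assume $E$ is nonempty. Expand $F_\nu(\sigma)-\sigma F_\nu(1)$ according to the size of $S_\sigma$. Every term is nonnegative by Han's inequality. The term for size one is $\sigma(1-\sigma)^{L-1}\mathrm{TC}(\nu)$. With Eq. 6, this gives

$$\sigma(1-\sigma)^{L-1}\mathrm{TC}(\nu)\le R+\sigma(\mathbb E_\nu\Delta_X+\kappa).$$

Taking $\sigma=\delta/L$ yields $(1-\delta)\mathrm{TC}(\nu)\le LR/\delta+\mathbb E_\nu\Delta_X+\kappa$. Each marginal satisfies $\mathrm{KL}(\nu^i\,\|\,q^i)\le\kappa$, so

$$\mathbb E_\nu\log\frac{q}{\Pi(q)}=\mathrm{TC}(\nu)+\sum_i\mathrm{KL}(\nu^i\,\|\,q^i)-\kappa\le(1+2\delta)\mathbb E_\nu\Delta_X+\frac{2LR}\delta+3L\kappa.$$

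Multiply by $q(E)=e^{-\kappa}$, and use $\kappa e^{-\kappa}\le ae^{-\kappa}+e^{-a}$ and $a\le R$. □

*Proof of parts (ii) and (iii).* Fix $0<\delta\le1/2$, and put $\tau=a+\log(1/\delta)$. Note that $\tau\le2R/\delta$ and $LR/b\le e^a$.

*Step 1 (levels).* Let $d_j=b(1+\delta)^j$ for $j\ge0$. Assign each $x$ with $\Delta_x\le LR/\delta^2$ to the first level $j$ with $\Delta_x\le d_j$. Then $d_j\le(1+\delta)\Delta_x+b$. All these samples lie in the first $n$ levels, for some $1\le n\le C\tau/\delta$. Put $\kappa_0=a+\log n\le C\tau$.

*Step 2 (parameters).* Let $E$ be a subset of level $j$ with mass at least $e^{-\kappa_0}$. Apply Lemma 3 with $d=d_j$ and $\sigma_0=\min\{1/2,\theta R/d\}$, where

$$(\theta,\alpha,\beta)=(\delta,\ 1+\delta,\ 4/\delta)\ \text{ for (ii)},\qquad(\theta,\alpha,\beta)=(1/\delta,\ 4/\delta,\ 1+\delta)\ \text{ for (iii)}.$$

In both cases $\sigma_0L\le e^a/\delta$ and $1-1/\alpha-1/\beta\ge\delta/4$. Moreover,

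$$J_*\le(1+12\theta)R+C\tau,\qquad \ell_*\le(1+1/\theta)d+CR/\delta.$$

Consequently, the average over $x\sim q(\cdot\mid E)$ of

$$\gamma(x)=\Pr_P\big[\log(q(x)/P(x))\le\lambda(x)\big]$$

is at least $e^{-\rho}$, for the following choices, which do not depend on $E$ or $j$.

| Part | $\lambda(x)$ | $\rho$ |
|---|---|---|
| (ii) | $C\delta^{-2}(\Delta_x+b)$ | $(1+C\delta)R+C\tau$ |
| (iii) | $(1+\delta)^3\Delta_x+Cb/\delta$ | $CR/\delta^2$ |

*Step 3 (most samples are covered).* In each level, the set where $\gamma(x)<e^{-\rho}$ has mass less than $e^{-\kappa_0}$. Otherwise, choosing it as $E$ would contradict Step 2. Sum over the levels, and apply Markov's inequality to the unassigned samples:

$$q\{x:\gamma(x)<e^{-\rho}\}\le e^{-a}+\frac{\delta^2\Psi(R)}{LR}.$$

*Step 4 (drawing the components).* Suppose $N\ge4e^{\rho+a}$ and $\gamma(x)\ge e^{-\rho}$. By Chebyshev's inequality, with probability at least $1-e^{-a}$, at least $N\gamma(x)/2$ components satisfy $P^k(x)\ge q(x)e^{-\lambda(x)}$. In that case,

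$$\log\frac{q(x)}{\hat p_N(x)}\le\lambda(x)+\rho+\log4. \tag{7}$$

Let $E_0$ be the random subset of $\mathrm{supp}(q)$ where Eq. 7 fails. Then

$$\mathbb E\,q(E_0)\le2e^{-a}+\frac{\delta^2\Psi(R)}{LR}.$$

*Step 5 (the total error).* Outside $E_0$, use Eq. 7. On $E_0$, use $\hat p_N\ge\Pi(q)/2$ and Lemma 4. Since $\lambda(x)\ge(1+2\delta)\Delta_x$, we obtain

$$\mathbb E\,\mathrm{KL}(q\,\|\,\hat p_N)\le\mathbb E_q\lambda(X)+\rho+5\delta\Psi(R)+Cb/\delta.$$

This is at most $C\delta^{-2}(\Psi(R)+b)$ in case (ii), and at most $(1+C\delta)\Psi(R)+C\delta^{-2}b$ in case (iii). Choose $\delta$ to be a small enough constant multiple of $\varepsilon$. With a large enough constant in the theorem, its conditions on $N$ imply $N\ge4e^{\rho+a}$. □

### B.5 Proofs of the corollaries

*Corollary 1.* Take $a=\log L$ and $R=\log(ML)$, so that $b=2R$. Theorem 2(i) gives $\Psi(R)\le\mathcal D_M(q)+R+1$. Substitute this into parts (ii) and (iii). □

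*Corollary 2.* The outer limits exist by monotonicity. For the first identity, Theorem 2(i) gives

$$\limsup_L\mathcal D_M/L\ge\limsup_L\Psi_L(\log M+a)/L-e^{-a}.$$

Letting $a\to\infty$ proves one inequality. Part (iii) with $a=R$ gives an $M$, independent of $L$, such that

$$\limsup_L\mathcal D_M/L\le(1+\varepsilon)\limsup_L\Psi_L(R)/L+C\varepsilon^{-2}Re^{-R}.$$

Let $R\to\infty$ and then $\varepsilon\to0$.

For the second identity, take $a=\log L$. Use $M=L^c$ in part (i) and $R=c\log L$ in part (iii). For fixed $c$ and $\varepsilon$, all additive terms are $O(\log L)=o(e_L)$, and the required $N$ is polynomial in $L$. Let $c\to\infty$ and then $\varepsilon\to0$. □

*Corollary 3.* Let $\bar F$ be the curve of the transition from $X_t$, averaged over $X_t$. The new mask pattern is independent across positions and independent of the tokens. It therefore contributes a linear term $\gamma\sigma$ to $\bar F$. A position is visible at time $t$, or is newly revealed and belongs to $S_\sigma$, with probability $t+\sigma(s-t)$. The chain rule gives

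$$\bar F(\sigma)=\gamma\sigma+F^{t,s}(\sigma),$$

so $\Delta_R[\bar F]=\Delta_R[F^{t,s}]$.

Eq. 4, the first inequality of Eq. 5, and Lemma 2(b,c) are linear in the curve, the information, and the loss. We may thus apply them at every state, with a common $\sigma$, and average. Since $\bar F$ is concave, the proof in App. B.3 then applies to $\bar F$ unchanged. Summing the lower bound over the steps proves the last assertion. □

### B.6 Proof of Proposition 1

*Part (i).* Take $n$ independent fair bits $Y_1,\dots,Y_n$, and write each $g$ times. Put $H_0=n\log2$. Every latent satisfies

$$\mathrm{TC}(X\mid Z)=g\sum_j\mathrm H(Y_j\mid Z)-\mathrm H(Y\mid Z)\ge(g-1)\big(H_0-\mathrm I(Z;X)\big).$$

For $g=2$, this and the posterior argument in App. B.3 prove the claim about repeated bits in Section 1.

For $R=(1-2\varepsilon)H_0$, the same bound gives $\mathcal W((1+\varepsilon)R)\ge(g-1)\varepsilon H_0$. On the other hand,

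$$F_q(\sigma)-R=H_0\big(2\varepsilon-(1-\sigma)^g\big),$$

which is positive only when $\sigma>1-(2\varepsilon)^{1/g}$. As $g\to\infty$,

$$\Delta+R\le H_0+\frac{2\varepsilon H_0}{1-(2\varepsilon)^{1/g}}=(1+o(1))\frac{2\varepsilon gH_0}{\log(1/(2\varepsilon))}.$$

Dividing the two bounds proves (i).

*Part (ii).* Let the tokens be $(u,v)$ and $(u',v')$ in $\mathbb F_m^n\times\mathbb F_m$. Let $q$ be uniform on $\{v+v'=0\}$, and let $q'$ be uniform on $\{v+v'=\langle u,u'\rangle\}$. Both have uniform marginals and supports of density $1/m$, so all their sample curves coincide. Conditioning on $v$ shows that $\mathcal D_m(q)=0$.

Relative to the uniform law, $q'$ has density $\sum_\chi\chi(v+v'-\langle u,u'\rangle)$, summed over the additive characters of $\mathbb F_m$. By Parseval's identity, each nontrivial term is a kernel of operator norm $m^{-n/2}$ on $L^2$ of the uniform law. Hence

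$$\mathbb E_{q'}[f(X^1)g(X^2)]\le\mathbb Ef\,\mathbb Eg+m^{1-n/2}\|f\|_2\|g\|_2.$$

Write the density of $p\in\mathcal F_N$ as $\sum_kw_kf_kg_k$, with $f_k,g_k\ge0$ of mean one. For $\Gamma>0$, let $\tilde f_k=\min(f_k,\Gamma)$ and $\tilde g_k=\min(g_k,\Gamma)$. Their squared norms are at most $\Gamma$. Pointwise,

$$\log\sum_kw_kf_kg_k\le\log\sum_kw_k\tilde f_k\tilde g_k+\sum_k\Big[\big(\log\tfrac{f_k}{\Gamma}\big)_++\big(\log\tfrac{g_k}{\Gamma}\big)_+\Big].$$

Take expectations under $q'$, using Jensen's inequality and $(\log r)_+\le r$. This gives

$$\mathrm{KL}(q'\,\|\,p)\ge\log m-m^{1-n/2}\Gamma-2N/\Gamma.$$

Set $\Gamma=m^{n/4}$ and let $n\to\infty$. □
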